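# CONVEX HULL PROBABILITIES FOR MULTIVARIATE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Let $p_n$ be the probability that a given point lies in the convex hull of $n$ independent observations from a distribution in Euclidean $d$-space, $d\ge2$, that puts no mass on hyperplanes through the point. The closure of the set of all such sequences $(p_n)$ is determined. An explicit formula parametrizes it by the nondecreasing 1-Lipschitz functions on $[0,1]$ that vanish at $0$. In the plane every such function occurs exactly. The parameter yields both the Tukey depth and the simplicial depth of the point. Best possible inequalities between two terms of the sequence follow, as does a corresponding description for a random point. Finally, for distributions that have a finite mean and vanish on hyperplanes, the volume of a zonoid trimmed region of level at most $1/2$ is enclosed between two averages of volumes of quantile regions.

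*Key words and phrases.* Random convex hull, data depth, trimmed regions, Wendel's theorem, $g$-theorem.

## 1. Introduction.

Koshevoy and Mosler (1997) attach to a distribution $\mu$ with finite mean the zonoid trimmed regions

$$D_\alpha(\mu)=\Big\{\int y\,g(y)\,d\mu(y):\ 0\le g\le 1/\alpha,\ \int g\,d\mu=1\Big\},\qquad 0<\alpha\le1 .$$

When comparing the resulting depth with other notions, they consider, for data $x_1,\dots,x_N$ and a point $x$, the polytope

$$\mathscr A=\Big\{\lambda\in\mathbb R^N:\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_ix_i=x\Big\}.\tag{1.1}$$

The zonoid depth of $x$ is obtained by minimizing $\max_i\lambda_i$ over $\mathscr A$. The simplicial depth of Liu (1990) is obtained by counting its vertices. The remaining faces of $\mathscr A$ count the larger subsamples in which $x$ has positive zonoid depth. Their population counterparts are the *convex hull probabilities*

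$$p_n(\mu,x)=P\big(x\in\operatorname{conv}\{X_1,\dots,X_n\}\big),\qquad X_1,X_2,\dots\ \text{i.i.d. with law }\mu .$$

Let $\mathscr M(x)$ be the set of distributions on $\mathbb R^d$ that vanish on every hyperplane through $x$. For these, $p_n=0$ if $n\le d$, and $p_{d+1}$ is the simplicial depth. The same numbers govern linear classification. If $X$ is a feature vector multiplied by its label $\pm1$, then $1-p_n(\mu,0)$ is the probability that $n$ examples are separable by a hyperplane through the origin [Cover (1965)].

Wendel (1962) computed $p_n$ when $\mu\in\mathscr M(x)$ is symmetric about $x$:

$$p_n=w_{n,d}:=2^{1-n}\sum_{k\ge d}\binom{n-1}{k}.\tag{1.2}$$

Wagner and Welzl (2001) showed that $p_n\le w_{n,d}$ for every absolutely continuous $\mu$, by a continuous analogue of the upper bound theorem for polytopes. Wagner (2003) treated the generalized lower bound theorem likewise. He obtained the sharp lower bound for $p_{d+1}$ in terms of the depth $\tau$ of Tukey (1975). Hayakawa, Lyons and Oberhauser (2023) proved, for arbitrary $\mu$, that $p_n\ge1/2$ once $n\ge(3d+1)/\tau$.

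These are individual inequalities. In this paper we determine all closed constraints on the sequence $(p_n)$, linear or not.

**DEFINITION 1.1.** Let $\mathscr B$ be the set of nondecreasing 1-Lipschitz functions $b$ on $[0,1]$ with $b(0)=0$. For $d\ge2$, let $V$ be the minimum of $d-1$ independent uniform variables on $[0,1]$. For $b\in\mathscr B$ and $n>d$ put

$$P_n(b)=\gamma_n\,E\big[\psi_m(V)-\psi_m(b(V))\big],\tag{1.3}$$

where

$$m=n-d+1,\qquad \gamma_n=2^{-n}\binom n{d-1},\qquad \psi_m(s)=(1+s)^m+(1-s)^m .$$

**THEOREM 1.1.** *Let $d\ge2$ and $x\in\mathbb R^d$.*

(i) *For every $\mu\in\mathscr M(x)$ there is exactly one $b\in\mathscr B$ such that $p_n(\mu,x)=P_n(b)$ for all $n>d$.*

(ii) *For every $b\in\mathscr B$ there are absolutely continuous distributions $\mu_R$, $R>1$, with bounded support, such that $p_n(\mu_R,x)\to P_n(b)$ for all $n>d$ as $R\to\infty$. If $d=2$, equality holds for every $R$.*

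(iii) *If $b\in\mathscr B$ and $0<b'<1$ on a set of positive measure, then for every $n_0$ some absolutely continuous distribution with bounded support satisfies $p_n=P_n(b)$ for $d<n\le n_0$.*

We call the function in (i) the *asymmetry curve* of $\mu$ at $x$ and denote it by $b_{\mu,x}$. By the theorem, the closure of the set of attainable sequences under termwise convergence is $\{(P_n(b))_{n>d}:b\in\mathscr B\}$. The parameter set is the same in every dimension. For $d\ge3$ we do not decide which curves are attained for all $n$ at once.

In the univariate case the sequence depends on one number, since $p_n=1-\tau^n-(1-\tau)^n$. In higher dimensions this number is replaced by a curve, and $\tau=(1-b(1))/2$ records only its endpoint. The curve $b=0$ gives Wendel's probabilities. The theorem of Wagner and Welzl amounts to $b\ge0$, and Wagner's bound to $b(t)\le\min\{t,b(1)\}$.

Part (i) rests on Stanley's half of the $g$-theorem. The passage from face numbers to convex hull probabilities is due to Wagner and Welzl; its discrete form is in Lee (1991) and Welzl (2001). As far as we know, the parametrization (1.3) and the converse statements are new. The converse plays the part of the theorem of Billera and Lee (1981), but it is proved by a direct probabilistic construction.

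Section 2 recalls what is needed about the polytope (1.1). Section 3 proves a version of (1.3) for empirical distributions, and Section 4 derives part (i). Parts (ii) and (iii) are proved in Section 5, and examples follow in Section 6. Section 7 treats data depth and sharp inequalities. Section 8 considers a random point $x$ and compares zonoid with quantile trimming.

Some notation: $d\ge2$ throughout, $s_+=\max\{s,0\}$, and $w_{0,d}=0$. Vectors in $\mathbb R^d$ are in *general position* if any $d$ or fewer of them are linearly independent. The Tukey depth $\tau=\tau_\mu(x)$ is the infimum of $\mu(H)$ over the closed halfspaces $H$ containing $x$. The set $\mathscr B$ carries the uniform metric, in which it is compact. The density of $V$ is $(d-1)(1-t)^{d-2}$. When $x$ is fixed we take $x=0$.

## 2. The weight polytope.

We begin with a simple alternative.

**LEMMA 2.1.** *If the convex hull of finitely many vectors in general position contains $0$, then it contains $0$ in its interior.*

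PROOF. Write $0$ as a convex combination. The vectors with positive weight are linearly dependent, so there are at least $d+1$ of them. A supporting hyperplane at $0$ would contain them all, which is impossible. □

In particular, whether $0$ lies in the hull is not affected by small perturbations of such vectors.

**PROPOSITION 2.1.** *Let $x_1,\dots,x_N$ be in general position and let $\mathscr A\ne\emptyset$. Then $\mathscr A$ is a simple polytope of dimension $D=N-d-1$ with at most $N$ facets. Its number $f_j$ of $j$-dimensional faces is the number of sets $I$ with $|I|=d+1+j$ and $0\in\operatorname{conv}\{x_i:i\in I\}$.*

PROOF. Suppose that $0\in\operatorname{conv}\{x_i:i\in I\}$. By Lemma 2.1, some $\lambda\in\mathscr A$ has support exactly $I$, and the vectors $(1,x_i)$, $i\in I$, span $\mathbb R^{d+1}$. So the face $\{\lambda\in\mathscr A:\operatorname{supp}\lambda\subset I\}$ has dimension $|I|-d-1$ and determines $I$. Every nonempty face has this form. A vertex $I$ lies on exactly $D$ edges, namely $I\cup\{i\}$ for $i\notin I$. □

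The $h$-vector of a simple $D$-polytope is defined by $f_j=\sum_l\binom ljh_l$. It satisfies $h_0=1$ and the Dehn–Sommerville equations $h_l=h_{D-l}$; see Ziegler (1995), Chapter 8. Put $M=\lfloor D/2\rfloor$, $g_0=1$ and $g_i=h_i-h_{i-1}$ for $1\le i\le M$. Then

$$f_j=\sum_{i=0}^Mg_i\sum_{l=i}^{D-i}\binom lj=\sum_{i=0}^M g_i\left[\binom{D-i+1}{j+1}-\binom i{j+1}\right].\tag{2.1}$$

For $\mathscr A$ we have $g_1=f_{D-1}-D-1\le d$.

**THEOREM 2.1** [Stanley (1980)]. *For a simple polytope of dimension $D\ge2$, the numbers $g_0,\dots,g_M$ are the dimensions of the components of degrees $0,\dots,M$ of a commutative graded algebra over a field, generated in degree one.*

**THEOREM 2.2** [Macaulay (1927)]. *Let a homogeneous ideal of the polynomial ring in $z_1,\dots,z_d$ over a field have dimension $e_i$ in degree $i$. Take, for every $i$, the first $e_i$ monomials of degree $i$ in the lexicographic order with $z_1>\dots>z_d$. These monomials span an ideal.*

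## 3. Empirical distributions.

For $x_1,\dots,x_N$, let $\hat p_n$ be the proportion of $n$-element subsamples whose convex hull contains $0$.

**THEOREM 3.1.** *Let $x_1,\dots,x_N$ be in general position, $N\ge d+3$. There is a curve $\hat b\in\mathscr B$ such that*

$$|\hat p_n-P_n(\hat b)|\le C_{n,d}/N,\qquad d<n\le N,$$

*where $C_{n,d}$ depends only on $n$ and $d$.*

PROOF. If $\mathscr A$ is empty, take $\hat b(t)=t$. Otherwise we proceed in three steps. All implied constants depend only on $n$ and $d$.

*Step 1.* We construct $\hat b$. Since $g_1\le d$, the algebra in Theorem 2.1 is a quotient of the polynomial ring in $d$ variables. The ideal has dimensions

$$e_i=\binom{i+d-1}{d-1}-g_i,\qquad 0\le i\le M .$$

Let $J$ be the corresponding ideal of Theorem 2.2. For $k\le i$, the first $\binom{k+d-1}{d-1}$ monomials of degree $i$ are exactly those divisible by $z_1^{i-k}$. If they lie in $J$, so do all monomials of degree $i+1$ divisible by $z_1^{i-k}$. Hence, for $k\ge0$ and $i<M$,

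$$e_i\ge\binom{k+d-1}{d-1}\quad\Longrightarrow\quad e_{i+1}\ge\binom{k+d}{d-1}.\tag{3.1}$$

Note that the hypothesis of (3.1) forces $k\le i$.

Put $L=M+1$. For $0\le k\le L$, let $\iota(k)$ be the least $i\le M$ with $e_i\ge\binom{k+d-1}{d-1}$, and let $\iota(k)=L$ if there is none. By (3.1),

$$k\le\iota(k)\le\iota(k+1)\le\iota(k)+1\quad(k<L),\qquad \iota(L)=L .$$

Define $\hat b(1-k/L)=1-\iota(k)/L$ and interpolate linearly. Then $\hat b\in\mathscr B$.

*Step 2.* We express the face numbers through $\iota$. Fix $i\le M$. Let $k_i$ be the largest $k$ with $\iota(k)\le i$, and put $k_i=-1$ if there is none. By (3.1) and the definition of $\iota$,

$$\binom{k_i+d-1}{d-1}\le e_i<\binom{k_i+d}{d-1}.$$

The two bounds differ by $O(N^{d-2})$. Since $\binom{l+d-1}{d-1}=\sum_{k=0}^l\binom{k+d-2}{d-2}$, we get

$$g_i=\sum_{k=0}^{M}\binom{k+d-2}{d-2}\mathbf 1\{k\le i<\iota(k)\}+O(N^{d-2}).$$

Take $j=n-d-1=m-2$ in (2.1). The bracket there equals $\Gamma(i)-\Gamma(i+1)$, where

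$$\Gamma(i)=\binom{D-i+2}m+\binom im ,$$

and it is $O(N^{m-1})$. The sum over $i$ telescopes, so

$$f_{n-d-1}=\sum_{k=0}^M\binom{k+d-2}{d-2}\big[\Gamma(k)-\Gamma(\iota(k))\big]+O(N^{n-1}).\tag{3.2}$$

*Step 3.* Both $D$ and $N$ equal $2L+O(1)$. For $i=L(1-s)$ we therefore have $\Gamma(i)=L^m\psi_m(s)/m!+O(N^{m-1})$. With $t=1-k/L$, the sum (3.2) becomes a Riemann sum whose integrand has a bounded Lipschitz constant. Thus

$$f_{n-d-1}=\frac{L^n}{(d-2)!\,m!}\int_0^1(1-t)^{d-2}\big[\psi_m(t)-\psi_m(\hat b(t))\big]dt+O(N^{n-1}).$$

By Proposition 2.1, $\hat p_n=f_{n-d-1}/\binom Nn$. As $\binom Nn=(2L)^n/n!+O(N^{n-1})$, the theorem follows. □

## 4. The asymmetry curve.

First we show that a curve is determined by its sequence.

**LEMMA 4.1.** *The map $b\mapsto(P_n(b))_{n>d}$ is a homeomorphism of $\mathscr B$ onto its image, equipped with termwise convergence.*

PROOF. We have $\psi_m(s)=2\sum_k\binom m{2k}s^{2k}$. Hence the numbers $P_n(b)$ determine the even moments of $b(V)$ through a triangular system of affine equations. These moments determine the law of $b(V)$ on $[0,1]$. Since $b$ is continuous and nondecreasing, and $V$ has a positive density on $(0,1)$, this law determines $b$. The map is continuous and $\mathscr B$ is compact. □

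PROOF OF THEOREM 1.1(i). A sample from $\mu\in\mathscr M(0)$ is almost surely in general position. Let $\hat b_N$ be the curve constructed in Theorem 3.1 from the first $N$ observations. By the strong law for $U$-statistics, almost surely $\hat p_n\to p_n(\mu,0)$ for every $n$. Therefore $P_n(\hat b_N)\to p_n(\mu,0)$. Any limit point $b$ of $(\hat b_N)$ has the required property. Uniqueness follows from Lemma 4.1. □

The next theorem collects general properties of the curve.

**THEOREM 4.1.** *Let $\mu\in\mathscr M(x)$.*

(i) (Affine invariance) *The curve $b_{\mu,x}$ does not change if the same regular affine map is applied to $\mu$ and $x$.*

(ii) (Law of large numbers) *$\hat b_N\to b_{\mu,x}$ uniformly, almost surely.*

(iii) (Continuity) *If $\mu_k\in\mathscr M(x_k)$, $\mu_k\to\mu$ weakly and $x_k\to x$, then $b_{\mu_k,x_k}\to b_{\mu,x}$ uniformly.*

PROOF. Part (i) holds because each $p_n$ is invariant. Part (ii) follows from the preceding proof and Lemma 4.1. For (iii), the indicator of $\{0\in\operatorname{conv}\}$ is continuous at configurations in general position. So $p_n(\mu_k,x_k)\to p_n(\mu,x)$, and Lemma 4.1 applies. □

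## 5. Distributions with a prescribed curve.

Let $b\in\mathscr B$, and choose a version of $b'$ with values in $[0,1]$. Let $T$ be uniform on $[0,1]$, and let $\varepsilon$ be a sign with

$$P(\varepsilon=\pm1\mid T)=\tfrac12\big(1\pm b'(T)\big).$$

Let $\Theta$ be uniform on the unit sphere of $\mathbb R^{d-1}$ and $\rho$ uniform on $[1,2]$, with $(T,\varepsilon)$, $\Theta$ and $\rho$ independent. For $R>1$, denote by $\mu_{b,R}$ the law of

$$X=\rho\,\varepsilon\,\big(1,R^{T}\Theta\big).\tag{5.1}$$

It is absolutely continuous and has bounded support. The separation of scales in (5.1) is a random form of the lexicographic extensions used in the theory of oriented matroids.

Label a sample of size $n$ so that $T_1<\dots<T_n$. Let $K$ be the largest $k$ with $\varepsilon_1=\dots=\varepsilon_k$.

**LEMMA 5.1.** *For almost all $(T_i,\Theta_i)_{i\le n}$ there is an $R_0$ such that, for $R>R_0$ and every choice of the signs,*

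$$0\in\operatorname{conv}\{X_1,\dots,X_n\}\iff0\in\operatorname{conv}\{\varepsilon_i\Theta_i:i>K\}.\tag{5.2}$$

*If $d=2$, one may take $R_0=1$.*

PROOF. Put $r_i=R^{T_i}$ and $\delta=\max_ir_i/r_{i+1}$, so that $\delta\to0$ as $R\to\infty$. The left side of (5.2) fails if and only if some $(a_0,a)$ satisfies

$$\varepsilon_i\big(a_0+r_i\langle a,\Theta_i\rangle\big)>0,\qquad i=1,\dots,n.\tag{5.3}$$

If $K=n$, both sides fail. Let $K<n$ and, without loss of generality, $\varepsilon_1=1$.

Suppose that the right side fails. Then there are a unit vector $a$ and an $\eta>0$, not depending on $R$, with $\varepsilon_i\langle a,\Theta_i\rangle\ge\eta$ for $i>K$. With $a_0=\sqrt{r_Kr_{K+1}}$, condition (5.3) holds as soon as $\sqrt\delta<\eta$. For $d=2$ we have $\eta=1$.

Suppose next that the right side holds. By Lemma 2.1 in $\mathbb R^{d-1}$, that hull contains a ball about $0$, of radius $\eta$ say. Assume (5.3). The cases $i=1$ and $i=K+1$ give

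$$-r_1\|a\|<a_0<r_{K+1}\|a\| .$$

In particular $a\ne0$. Substitution in (5.3) yields $\varepsilon_i\langle a,\Theta_i\rangle>-\delta\|a\|$ for all $i>K$. Here we use the lower bound on $a_0$ for $i=K+1$, and $|a_0|<r_{K+1}\|a\|$ for $i>K+1$. This is impossible once $\delta<\eta$. Again $\eta=1$ for $d=2$. Since there are finitely many sign patterns, the lemma follows. □

PROOF OF THEOREM 1.1(ii). Given all $T_i$ and $\varepsilon_i$, the vectors $\varepsilon_i\Theta_i$ are independent and uniform on the sphere. By Lemma 5.1 and Wendel's formula in dimension $d-1$,

$$p_n(\mu_{b,R},0)\longrightarrow E\,w_{n-K,d-1}.\tag{5.4}$$

The convergence is uniform in $b$, because $R_0$ does not depend on the signs. For $d=2$ there is equality.

It remains to compute the limit. From (1.2),

$$\Delta_j:=w_{j,d-1}-w_{j-1,d-1}=2^{1-j}\binom{j-2}{d-2},\qquad j\ge d,$$

and so

$$E\,w_{n-K,d-1}=\sum_{j=d}^n\Delta_j\big[1-P(K\ge n-j+1)\big].$$

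Put $F_\pm(t)=P(T\le t,\ \varepsilon=\pm1)=(t\pm b(t))/2$. Integration over the value of $T_{k+1}$ gives, for $1\le k<n$,

$$P(K\ge k)=\frac{n!}{k!\,(n-k-1)!}\sum_\pm\int_0^1F_\pm(t)^k(1-t)^{n-k-1}dt .$$

With $i=j-d$ we obtain

$$\sum_{j=d}^n\Delta_jP(K\ge n-j+1)=2^{1-d}\binom n{d-1}\sum_\pm E\sum_{i=0}^{m-1}\binom mi\Big(\frac{1-V}2\Big)^iF_\pm(V)^{m-i}.$$

Now $F_\pm(t)+(1-t)/2=(1\pm b(t))/2$. By the binomial theorem, the right side equals $\gamma_nE[\psi_m(b(V))-2(1-V)^m]$.

Thus the limit in (5.4) differs from $P_n(b)$ by a constant that does not depend on $b$. For $b(t)=t$ all signs are positive, so $K=n$ and both quantities vanish. The constant is therefore zero. □

For $b=0$ the distribution (5.1) is symmetric. Hence $P_n(0)=w_{n,d}$, and (1.3) may be rewritten as

$$P_n(b)=w_{n,d}-\gamma_n\,E\big[\psi_m(b(V))-2\big].\tag{5.5}$$

PROOF OF THEOREM 1.1(iii). Put $\Phi(b)=(E\,b(V)^{2k})_{1\le k\le n_0}$. It suffices to find a distribution of the form (5.1) whose asymmetry curve has the same $\Phi$ as $b$.

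Choose $\eta>0$ so that $S=\{\eta\le b'\le1-\eta\}$ has positive measure, and let

$$u_k(s)=2k\,E\big[b(V)^{2k-1}\mathbf 1\{V\ge s\}\big].$$

These functions are linearly independent in $L^2(S)$. Indeed, if $\sum c_ku_k$ vanishes almost everywhere on $S$, so does its derivative. Then $\sum2kc_kb(s)^{2k-1}=0$ almost everywhere on $S$. Each level set of $b$ meets $S$ in a null set. So this polynomial has infinitely many roots, and all $c_k$ vanish.

For small $z\in\mathbb R^{n_0}$, define $b_z\in\mathscr B$ by $b_z'=b'+\mathbf 1_S\sum z_ku_k$. The map $z\mapsto\Phi(b_z)$ is polynomial. Its Jacobian $Q$ at $0$ is the Gram matrix of the $u_k$ in $L^2(S)$, which is regular.

Let $\Phi_R(z)$ be the value of $\Phi$ at the asymmetry curve of $\mu_{b_z,R}$. By the proof of Lemma 4.1, it is a fixed affine function of finitely many $p_n(\mu_{b_z,R},0)$. So it is continuous in $z$, and by (5.4) it tends to $\Phi(b_z)$ uniformly.

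For a sufficiently small closed ball about $0$, and then sufficiently large $R$, the map

$$z\mapsto z-Q^{-1}\big(\Phi_R(z)-\Phi(b)\big)$$

therefore sends the ball into itself. By Brouwer's theorem it has a fixed point, where $\Phi_R(z)=\Phi(b)$. □

## 6. Examples.

1. For $n=d+1$, formula (5.5) gives the simplicial depth:

$$p_{d+1}=2^{-d}\Big[1-\binom{d+1}2E\,b(V)^2\Big].$$

2. Let $d=2$ and $\mu\in\mathscr M(x)$. Let $Y$ be the mass to the left of the directed line from $x$ through $X_1$. The hull misses $x$ exactly when one observation has all the others to its left, and also exactly when one has all the others to its right. Averaging the two counts gives

$$1-p_n=n2^{-n}E\,\psi_{n-1}(|2Y-1|).$$

So in the plane $b_{\mu,x}$ is the quantile function of $|2Y-1|$, the imbalance of the line through $x$ and a random observation.

3. Let $\mu$ be uniform on the unit circle and $\|x\|=r<1$. The angle between two intersecting chords is half the sum of the arcs they cut off. Hence the line through $x$ and $X_1$ has a uniformly distributed direction. A line at distance $p$ from the center has imbalance $(2/\pi)\arcsin p$. Therefore

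$$b_{\mu,x}(t)=\frac2\pi\arcsin\Big(r\sin\frac{\pi t}2\Big).$$

## 7. Data depth.

Two families of curves turn out to be extremal. For $c\in[0,1]$, put

$$\overline b_c(t)=\min\{t,c\},\qquad \underline b_c(t)=(t-1+c)_+ .$$

Both take the value $c$ at $t=1$. Let $W$ be the first $n$ for which $x\in\operatorname{conv}\{X_1,\dots,X_n\}$.

**THEOREM 7.1.** *Let $\mu\in\mathscr M(x)$, $b=b_{\mu,x}$ and $\tau=\tau_\mu(x)$.*

(i) $\tau=(1-b(1))/2$.

(ii) *For all $n>d$, $P_n(\overline b_{1-2\tau})\le p_n\le P_n(\underline b_{1-2\tau})$. For each $\tau\in[0,1/2]$ these bounds are the infimum and the supremum of $p_n$.*

(iii) *If $\tau>0$, then*

$$EW=2d-3+2E\big[(1-b(V))^{-d}+(1+b(V))^{-d}\big]\le\frac d\tau+1 .$$

PROOF. (i) The supremum of the masses of open halfspaces bounded by hyperplanes through $x$ is $1-\tau$. If $n>d$ and the hull misses $x$, the cone generated by the $X_i-x$ has a facet spanned by $d-1$ of them. Thus

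$$(1-\tau)^n\le1-p_n\le2\binom n{d-1}(1-\tau)^{n-d+1},$$

and $(1-p_n)^{1/n}\to1-\tau$. By (1.2) and (5.5), the same limit equals $(1+b(1))/2$.

(ii) By (i), $\underline b_{1-2\tau}\le b\le\overline b_{1-2\tau}$, and $P_n$ decreases as the curve increases. For sharpness, consider $\mu_{b,R}$ for an arbitrary $b\in\mathscr B$. The masses on the two sides of the hyperplane with normal $(a_0,a)$ differ by

$$\int_0^1b'(t)\,E\operatorname{sign}\big(a_0+R^t\langle a,\Theta\rangle\big)\,dt .$$

This is at most $b(1)$ in absolute value, with equality for $a=0$. So the Tukey depth of $0$ is $(1-b(1))/2$ for every $R$. Now apply (5.4) to the two extremal curves.

(iii) We sum $1-p_n$ over $n\ge0$ by means of (5.5). We have $\sum_n(1-w_{n,d})=2d+1$ and

$$\sum_{n\ge d-1}\gamma_n(1+s)^{n-d+1}=2(1-s)^{-d},\qquad |s|<1 .$$

As $\psi_0=\psi_1=2$, the equality follows. For the inequality, use $b\le\overline b_{1-2\tau}$, $(1+b)^{-d}\le1$ and

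$$E\big(1-\overline b_{1-2\tau}(V)\big)^{-d}=\frac d{2\tau}-d+1 .\qquad\square$$

For $n=d+1$ the lower bound in (ii) is $(d+1)\tau^d-2d\tau^{d+1}$, the bound of Wagner (2003). Next we compare two sample sizes. The case $k=d+1$ shows how much the simplicial depth says about larger samples.

**THEOREM 7.2.** *Let $\mu\in\mathscr M(x)$ and $d<k<n$. Define $c,c'\in[0,1]$ by $P_k(\overline b_c)=p_k=P_k(\underline b_{c'})$. Then*

$$P_n(\underline b_{c'})\le p_n\le P_n(\overline b_c).$$

*Every point of the two bounding curves is a limit of attainable pairs $(p_k,p_n)$.*

PROOF. Along either family, $P_k$ decreases continuously and strictly from $w_{k,d}$ to $0$. So $c$ and $c'$ are well defined.

Put $l=k-d+1$. The polynomials $\psi_m'$ and $\psi_l'$ have nonnegative coefficients, and the ratio of corresponding coefficients increases with the degree. Hence $\psi_m'/\psi_l'$ is nondecreasing on $[0,1]$, its value at $0$ being taken as a limit.

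Suppose that $b_1,b_2\in\mathscr B$ satisfy $P_k(b_1)=P_k(b_2)$, with $b_1\le b_2$ on $[0,t_0)$ and $b_1\ge b_2$ on $(t_0,1]$. Let $s_0=b_2(t_0)$, and let $\kappa$ be the value of $\psi_m'/\psi_l'$ at $s_0$. The function $\chi=\psi_m-\kappa\psi_l$ is nonincreasing on $[0,s_0]$ and nondecreasing on $[s_0,1]$.

Before $t_0$ we have $b_1\le b_2\le s_0$, and after $t_0$ we have $s_0\le b_2\le b_1$. So $\chi(b_1(V))\ge\chi(b_2(V))$ almost surely. Taking expectations gives $P_n(b_1)\le P_n(b_2)$.

Now let $b=b_{\mu,x}$. Each of the differences $b-\overline b_c$ and $\underline b_{c'}-b$ is nonpositive on an initial interval and nondecreasing afterward. This gives both inequalities. The last assertion follows from Theorem 1.1(ii). □

## 8. Mixtures and trimmed regions.

We now let the point $x$ vary. For $b\in\mathscr B$ and $0\le s<1$, put

$$\sigma(s)=\max\{t:b(t)\le s\},\qquad G_b(s)=1-\Big(\frac{1-\sigma(s)}{1-s}\Big)^{d-1},\qquad G_b(1)=1 .$$

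The function $\sigma$ is right continuous and $\sigma(s)\ge s$. For $s'>s$ we have $\sigma(s')\ge\min\{1,\sigma(s)+s'-s\}$. Consequently $G_b$ is a distribution function on $[0,1]$. Since $P(b(V)\le s<V)=(1-s)^{d-1}G_b(s)$,

$$P_n(b)=\gamma_n\int_0^1\psi_m'(s)(1-s)^{d-1}G_b(s)\,ds.\tag{8.1}$$

Define

$$H_b(\alpha)=d\int_0^{\min\{\alpha,1-\alpha\}}y^{d-1}G_b(1-2y)\,dy,\qquad0\le\alpha\le1 .$$

Substituting $s=1-2y$ in (8.1) and integrating by parts, we get

$$P_n(b)=(n-d)\binom nd\int_0^1H_b(\alpha)(1-\alpha)^{n-d-1}d\alpha.\tag{8.2}$$

Up to normalization, $H_b$ is the $h$-function of Wagner and Welzl (2001). For $b=b_{\mu,x}$ we write $G_x$ and $H_x$. If $\mu$ vanishes on all hyperplanes, these are jointly measurable in $x$ and their argument. This follows from Theorem 4.1(iii), since $\sigma(s)$ is upper semicontinuous in $(b,s)$.

**THEOREM 8.1.** *Let $\mu$ vanish on all hyperplanes, and let $Y$ be a random point independent of the sample. There is a unique probability measure $\pi$ on $[0,1]$ such that*

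$$P\big(Y\in\operatorname{conv}\{X_1,\dots,X_n\}\big)=\int P_n(\overline b_c)\,d\pi(c),\qquad n>d.\tag{8.3}$$

*Conversely, for every $\pi$ the right side is a termwise limit of such sequences.*

PROOF. For $b=\overline b_c$ we have $G_b=\mathbf 1_{[c,1]}$. By (8.1), equation (8.3) holds when $\pi$ has the distribution function $E\,G_Y$. Uniqueness follows from (8.2), because an integrable function on $[0,1]$ is determined almost everywhere by its moments.

For the converse, let $X=R^T\Theta$ and $Y=R^Ce$. Here $T$ is uniform on $[0,1]$, $\Theta$ is uniform on the unit sphere of $\mathbb R^d$, and $C$ has law $\pi$, all independently; $e$ is a fixed unit vector. Condition on $C=c$. As $R\to\infty$, the direction of $X_i-Y$ tends to $\Theta_i$ if $T_i>c$, and to $-e$ if $T_i<c$.

Wendel's formula remains valid when one of the vectors is fixed, because all signs may be reversed simultaneously. By Lemma 2.1, the conditional probability therefore tends to

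$$q(c)=\sum_{j=0}^n\binom nj(1-c)^jc^{n-j}\,w_{\min\{j+1,n\},d}.$$

Since $w_{j+2,d}-w_{j+1,d}=2^{-j-1}\binom j{d-1}$, differentiation gives

$$-q'(c)=n\sum_{j=0}^{n-2}\binom{n-1}j\binom j{d-1}\frac{(1-c)^jc^{n-1-j}}{2^{j+1}}=\gamma_n(1-c)^{d-1}\psi_m'(c).$$

As $q(1)=0$, formula (8.1) shows that $q(c)=P_n(\overline b_c)$. Bounded convergence completes the proof. □

So a linear inequality among finitely many $p_n$ is valid on $\mathscr M(x)$ if and only if it holds for the curves $\overline b_c$. Theorem 1.1 is strictly stronger than all such inequalities together. For instance, the sequence $w_{n,d}/2$ satisfies all of them. It is not of the form $P_n(b)$, since by (5.5) every such sequence either tends to $1$ or vanishes identically.

On the line, a zonoid interval is an average of quantile intervals. Koshevoy and Mosler (1997), Section 8, sought a corresponding link between the two trimmings in higher dimensions. We obtain one for volumes, without using their trimming transform. Let $T_s(\mu)=\{x:\tau_\mu(x)\ge s\}$ be the quantile trimmed region of depth $s$.

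The following lemma is known in several cases. See Koshevoy and Mosler (1998) for $n=d+1$, Buchta and Reitzner (1997) for a related planar formula, and Aiger (2026) for uniform distributions on convex bodies in $\mathbb R^3$. We claim no novelty for it. Like Aiger, we argue through the empirical lift zonoid.

**LEMMA 8.1.** *Let $\mu$ have a finite mean and vanish on all hyperplanes. For $n>d$,*

$$E\operatorname{vol}\operatorname{conv}\{X_1,\dots,X_n\}=(n-d)\binom nd\int_0^1\alpha^d\operatorname{vol}D_\alpha(\mu)\,(1-\alpha)^{n-d-1}d\alpha .$$

PROOF. Take a sample $x_1,\dots,x_N$ and generic heights $c_i$. For a set $B$ of $d+1$ indices, let $v(B)$ be the volume of its simplex. Let $k(B)$ be the number of points $(x_j,c_j)$ strictly below the hyperplane through the $(x_i,c_i)$, $i\in B$.

The lower facets of a lifted subsample project to a triangulation of its convex hull. Hence

$$\sum_{|I|=n}\operatorname{vol}\operatorname{conv}\{x_i:i\in I\}=\sum_Bv(B)\binom{N-d-1-k(B)}{n-d-1}.\tag{8.4}$$

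Likewise, the lower facets of the zonotope $N^{-1}\sum_i[0,(1,x_i,c_i)]$ project to a tiling of $Z_N=N^{-1}\sum_i[0,(1,x_i)]$. There is one parallelepiped for each $B$. It has volume $d!\,v(B)N^{-d-1}$, and on it the first coordinate is $z_0=k(B)/N+O(1/N)$. So (8.4), divided by $\binom Nn$, equals

$$(n-d)\binom nd\int_{Z_N}\big[(1-z_0)^{n-d-1}+O(1/N)\big]dz .$$

Let $N\to\infty$. The normalized left side is a $U$-statistic, and its kernel is integrable by Hadamard's inequality. The sets $Z_N$ converge almost surely to the lift zonoid of $\mu$, whose section at $z_0=\alpha$ is $\alpha D_\alpha(\mu)$ [Koshevoy and Mosler (1997), Theorem 2.1 and Proposition 2.2]. This gives the formula. □

**THEOREM 8.2.** *Let $\mu$ have a finite mean and vanish on all hyperplanes, and let $0<\alpha\le1/2$. Then*

$$d\int_0^1s^{d-1}\operatorname{vol}T_{\alpha s}(\mu)\,ds\ \le\ \operatorname{vol}D_\alpha(\mu)\ \le\ d\int_0^1(1-s)^{d-1}\operatorname{vol}T_{\alpha s}(\mu)\,ds ,\tag{8.5}$$

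*where the right side may be infinite.*

PROOF. Integrate (8.2) over $x$ and compare moments with Lemma 8.1. This gives

$$\alpha^d\operatorname{vol}D_\alpha(\mu)=\int_{\mathbb R^d}H_x(\alpha)\,dx\tag{8.6}$$

for almost all $\alpha$. The left side is continuous. On $(0,1/2]$ the right side is left continuous, by monotone convergence. So (8.6) holds throughout this interval.

Fix $x$ and write $\tau=\tau_\mu(x)$. From $\underline b_{1-2\tau}\le b_{\mu,x}\le\overline b_{1-2\tau}$ we get, for $0<y\le1/2$,

$$\mathbf 1\{y\le\tau\}\le G_x(1-2y)\le1-(1-\tau/y)_+^{d-1}.$$

Consequently

$$\min\{1,\tau/\alpha\}^d\le\alpha^{-d}H_x(\alpha)\le1-(1-\tau/\alpha)_+^d .$$

The outer terms are the integrals of $\mathbf 1\{\tau\ge\alpha s\}$ over $s\in[0,1]$ against the densities $d\,s^{d-1}$ and $d\,(1-s)^{d-1}$. Integration over $x$ and (8.6) yield (8.5). □

For $d=1$ the two weights in (8.5) coincide. One then recovers the fact that the length of a zonoid interval is the mean length of the quantile intervals of smaller depth.
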